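\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Limits to the High-Dimensional Power Advantage\\ of Partition-Based Specification Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how much the Pearson and Wald tests of Delgado and Vainora can gain over the Kolmogorov--Smirnov test based on the same Rosenblatt transform. We use their Gaussian regression design with $k$ independent uniform covariates, compute Pitman efficiencies for each $k$, and then let $k$ grow. Against a fixed departure involving finitely many covariates, no partition gains more than order $\sqrt{k}$ with the Pearson statistic, or order $k$ with the Wald statistic. Both orders are attained. For local versions of the four types of departure that they simulate, the best Pearson test with rectangular cells gains order $\log k$ against heteroskedasticity and a bounded factor against kurtosis. Its relative efficiency tends to zero against skewness and nonlinearity. These results rest on an explicit formula for the order of the sample size needed by the Kolmogorov--Smirnov test, which in high dimension responds first to the median of the transform. When the slopes equal one, the Kolmogorov test based on the untransformed response is polynomially less efficient against skewness and kurtosis.
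\end{abstract}

\section{Introduction}

We study how much power a contingency table can gain over a supremum test when there are many explanatory variables. \citet{DV}, henceforth DV, test a parametric conditional distribution by tabulating the Rosenblatt transform of the response against a partition of the covariate space. They derive the local power of the resulting Pearson and Wald statistics for a fixed number $k$ of covariates. In their simulations the conditional Kolmogorov test of \citet{And} loses most of its power between $k=1$ and $k=10$, and the partition-based tests generally lose less. DV interpret this by analogy with the spectrum of Cram\'er--von Mises statistics, while noting that the argument does not cover a supremum. This leaves open how large the advantage is, and how far a better partition could increase it.

Their tests differ from that of Andrews in two ways: they transform the response, and they group the data. To separate the two, we use as a benchmark the Kolmogorov--Smirnov (KS) statistic of the process whose increments are DV's cell residuals. All comparisons are made in DV's Gaussian linear regression with independent uniform covariates and $k+2$ estimated parameters. They are Pitman comparisons, so the sample size tends to infinity before $k$ does.

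We first find the order of the sample size that the KS test needs against any departure involving finitely many covariates. Its critical value grows like $\sqrt k$. Nevertheless, it loses at most a constant factor, uniformly in $k$, against a departure that moves the median of the transform. Against every other fixed departure of this kind, its local power tends to its level. In the limit the omnibus test is dominated, on all these departures, by the Wald test for DV's smallest table, which has two rows and one column. Yet the required sample size never grows faster than $k$, whereas for the Cram\'er--von Mises test it grows exponentially.

We then optimize over partitions. Table~\ref{tab} gives the exact orders for five departures, four of which are local versions of those simulated by DV. On these four, no Pearson table with rectangular cells improves on the KS test by more than order $\log k$, and on three of them DV's random tree partition already has the best possible order. Finally, at DV's parameter value, Andrews's test needs at least orders $k^{5/2}$ and $k^{7/2}$, up to logarithms, against skewness and kurtosis. Against those two departures the Pearson test therefore has a large advantage over Andrews's test, but the transform alone delivers a gain of at least the same order.

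The closest work on the power of the KS test concerns one dimension. \citet{MS} and \citet{J95} study its preferred directions and its resemblance to the median test at small levels, and \citet{J00} shows that any test has appreciable local power in only finitely many directions. Here the level is fixed, and the dimension selects the direction. In growing dimension, the order $\sqrt{k}$ of the null statistic is known from work on the star discrepancy \citep{HNWW,Doerr}. That order does not determine local power, which depends on changes of order one. The degeneracy of integrated-square specification tests has motivated several replacements; see \citet{HLX} and the references there. \citet{APS} study the curse of dimensionality in the minimax sense. For regression functions, \citet{DR} report simulated gains from partitions that increase with the number of regressors. We know of no earlier result giving the dependence on $k$ of the efficiencies considered here.

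Several ideas in the proofs are borrowed. The comparison of suprema uses the Gaussian rotation of Maurey and Pisier \citep{Pis}, which yields an increment bound of the kind that \citet{Sch} used for Dvoretzky's theorem. Our bound on the information in a table is related to those of \citet{OS} for decision trees and \citet{BHO} for quantized data. The anti-concentration argument for Andrews's statistic adapts ideas of \citet{Naz} and \citet{CCK}.

Section~\ref{sec:frame} defines the tests and their efficiencies. Section~\ref{sec:ks} studies the KS test, Section~\ref{sec:best} optimizes over partitions, and Section~\ref{sec:and} treats the untransformed response. Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\section{The Tests and Their Local Power}\label{sec:frame}

The observations are $n$ independent copies of $(Y,X)$, with $X$ uniform on $[0,1]^k$. Let $U=F_{\theta_0}(Y\mid X)$ be the Rosenblatt transform. Under the null hypothesis, $(U,X)$ is uniform on $[0,1]^{1+k}$. Define
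\[
\cH_k=\Big\{t\in L^2([0,1]^{1+k}):\int_0^1t(u,x)\,du=0\text{ for a.e. }x\Big\}.
\]
For $d\le k$, we regard $\cH_d$ as the subspace of functions of $(u,x_1,\dots,x_d)$. Let $\cS_k\subset\cH_k$ be the finite-dimensional span of the scores, and let $Q$ be the orthogonal projection onto $\cS_k^\perp$. As in DV's Assumption A5, a local alternative gives $U$ the conditional density $1+n^{-1/2}t_n$, with $t_n\to At$ in $\cH_k$. A component in $\cS_k$ affects none of the limits below. We therefore call $t$ a \emph{departure} if $t\perp\cS_k$ and $\|t\|=1$, and we call $A\ge0$ its amplitude.

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Write
\[
z=\Phi^{-1}(u),\qquad h_j(u)=\mathit{He}_j(z)/\sqrt{j!},\qquad e(s)=\sqrt{12}\,(s-1/2),\qquad e_m=e(x_m),
\]
where $\mathit{He}_j$ is the monic Hermite polynomial. Our main model is that of DV's simulations.
\begin{description}
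\item[B0:] $Y=\beta_0+X^{\textsc t}\beta+\sigma_\varepsilon\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$, and all $k+2$ parameters are estimated.
\end{description}
Under B0, $\cS_k$ is spanned by $h_1,h_2,h_1e_1,\dots,h_1e_k$.

Fix a level $\alpha\in(0,1)$ and a target power $\rho\in(\alpha,1)$. For each test, define
\[
N(t)=\inf\{A^2:\text{the asymptotic power against }At\text{ is at least }\rho\}.
\]
Against the density $1+\eta t$, the required sample size is asymptotically $N(t)/\eta^2$ as $\eta\to0$. Ratios of these numbers are Pitman efficiencies. From now on, limits are taken as $k\to\infty$ and inequalities are asserted for large $k$. The positive constants $c,C$ do not depend on $k$ or on the partition, and $\asymp$ means equality up to such constants.

\subsection{The supremum test}

Let $\widehat U_i$ be the transform evaluated at the conditional maximum likelihood estimator. The KS statistic is the supremum norm of
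\[
\widehat R(u,x)=n^{-1/2}\sum_{i=1}^n\big(1\{\widehat U_i\le u\}-u\big)1\{X_i\le x\},\qquad (u,x)\in[0,1]^{1+k}.
\]
Put $f_{u,x}(u',x')=(1\{u'\le u\}-u)1\{x'\le x\}$, and let $\G$ be Gaussian white noise, so that $\E[\G(f)\G(f')]=\ip f{f'}$. For fixed $k$, the standard theory of empirical processes with estimated parameters \citep{Dur,DS} gives the weak limit $Z+AD_t$ for $\widehat R$ in regular models such as B0, where
\[
Z(u,x)=\G(Qf_{u,x}),\qquad D_t(u,x)=\ip t{f_{u,x}}.
\]
Let $c_k^*$ be the $1-\alpha$ quantile of $\|Z\|_\infty$, and put $\cP(D)=P(\|Z+D\|_\infty>c_k^*)$. The local power is $\cP(AD_t)$, and it defines $N_K(t)$.

\subsection{The partition-based tests}

A table consists of $L\ge2$ intervals for $U$ and $J$ cells for $X$, all of positive probability. Let $\cV\subset\cH_k$ be the space of functions that are constant on its $LJ$ cells. We call the table \emph{admissible} for the Pearson test if it satisfies DV's rank condition A2(v). That is, the orthogonal projection onto $\cV$ is injective on $\cS_k$, and $J(L-1)>\dim\cS_k$. Their condition on the information matrices for the Wald test holds for every table under B0, since no nonzero score is a step function of $u$.

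Section 6 of DV shows that both statistics have noncentral chi-squared limits. Under B0 the degrees of freedom are $J(L-1)-k-2$ for the Pearson statistic and $J(L-1)$ for the Wald statistic. Their noncentrality parameters can be written as $A^2\lambda_P$ and $A^2\lambda_W$, where
\begin{equation}\label{eq:lambda}
\lambda_P=\sup_{f\in\cV\cap\cS_k^\perp}\frac{\ip tf^2}{\|f\|^2}\ \le\ \lambda_W=\sup_{f\in\cV}\frac{\ip tf^2}{\|Qf\|^2}\ \le\ 1.
\end{equation}
Indeed, DV's standardized drift and derivative matrix are the coordinates of the projections of $t$ and of the scores onto $\cV$. By the central limit theorem, a chi-squared test with $\nu$ degrees of freedom reaches power $\rho$ at a noncentrality of order $\sqrt\nu$. Hence, with the appropriate $\nu$,
\begin{equation}\label{eq:N}
N_P(t)\asymp\sqrt\nu/\lambda_P,\qquad N_W(t)\asymp\sqrt\nu/\lambda_W.
\end{equation}
A data-dependent partition satisfying DV's assumptions has the same local power as its limit. Lower bounds over fixed tables therefore cover all such partitions.

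\section{The Kolmogorov--Smirnov Test}\label{sec:ks}

Fix $d\ge0$. Split the index into $\tau=(u,x_1,\dots,x_d)$ and $w=(x_{d+1},\dots,x_k)$, and let $v(w)=\prod_mw_m$. Define
\[
\sigma(\tau)=\{u(1-u)x_1\cdots x_d\}^{1/2},\qquad \omega_k(\tau)=1+\sqrt k\,\{1/2-\sigma(\tau)\}.
\]
The maximum of $\sigma$ is attained only at $\tau_0=(1/2,1,\dots,1)$, and
\begin{equation}\label{eq:sigma}
1/2-\sigma(\tau)\asymp(u-1/2)^2+\sum_{m\le d}(1-x_m).
\end{equation}
The weight $\omega_k(\tau)$ is the size that a drift at $\tau$ must have in order to be detected. Accordingly, put
\[
\|D\|_k=\sup_{\tau,w}\frac{|D(\tau,w)|}{\omega_k(\tau)},\qquad
\cW_k=\Big\{w:v_0\le v(w)\le1-v_0,\ \min_mw_m\ge1-k^{-1/4}\Big\},
\]
where $v_0\in(0,1/2)$ is an absolute constant chosen in Lemma~\ref{lem:sheet}. Let $a_0(u)=1\{u\le1/2\}-1/2$. The first theorem needs only the following properties of the scores.
\begin{description}
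\item[B1:] ~
\begin{enumerate}
\item[(i)] Every element of $\cS_k$ has the form $s_0+\sum_{m>d}s_me_m$, with $s_0,s_m\in\cH_d$.
\item[(ii)] $\|Qa_0\|\ge\kappa$ for some $\kappa>0$ and all $k$.
\end{enumerate}
\end{description}
Part (i) says that the scores are affine in all but $d$ covariates. Part (ii) says that estimation does not absorb the median of $U$. Assumption B0 implies B1 for every $d$, with $\kappa^2=1/4-1/(2\pi)$.

\begin{thm}\label{thm:ks}
Suppose that B1 holds. Let $D_k(\tau,w)$ and $G_k(w)$ be continuous functions, with $\sup_k\|G_k\|_\infty<\infty$.
\begin{enumerate}
\item[(i)] If $\|D_k-G_k\|_k\to0$, then
\[
\|Z+D_k\|_\infty=\sup_w|Z(\tau_0,w)+G_k(w)|+o_P(1),\qquad \cP(D_k)-\cP(G_k)\to0.
\]
In particular, $\cP(D_k)\to\alpha$ if $\|D_k\|_k\to0$.
\item[(ii)] If $\inf_{w\in\cW_k}D_k(\tau_k,w)/\omega_k(\tau_k)\to\infty$ for some sequence $\tau_k$, then $\cP(\pm D_k)\to1$.
\item[(iii)] Let $t$ be a departure, possibly depending on $k$, with $D_t=\Delta_k(\tau)G_k(w)$ and $\inf_{\cW_k}G_k\ge c$. Then
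\begin{equation}\label{eq:formula}
N_K(t)\asymp\inf_\tau\frac{\omega_k(\tau)^2}{\Delta_k(\tau)^2}.
\end{equation}
\end{enumerate}
\end{thm}

The proof shows that the supremum over $w$ at a given $\tau$ is $2\sigma(\tau)$ times the supremum at $\tau_0$, up to an error that is uniformly $o_P\{\omega_k(\tau)\}$. The latter supremum is of order $\sqrt k$, so moving away from $\tau_0$ is costly. It is attained at an orthant of volume at least $v_0$, and its fluctuations are of order one. A bounded drift at $\tau_0$ is therefore still visible.

For $t\in\cH_d$ we have $D_t=\Delta(\tau)v(w)$, so \eqref{eq:formula} applies to every such departure.

\begin{thm}\label{thm:collapse}
Suppose that B0 holds, and let $t\in\cH_d$ be a departure that does not depend on $k$.
\begin{enumerate}
\item[(i)] $N_K(t)=O(k)$. If $\ip t{a_0}\ne0$, then $N_K(t)\asymp1$. Otherwise, $\cP(AD_t)\to\alpha$ for every fixed $A$.
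\item[(ii)] For every fixed $A$, $\limsup_k\cP(AD_t)$ is at most the local power against $At$ of the Wald test with $L=2$, $J=1$ and cutpoint $1/2$.
\end{enumerate}
\end{thm}

\begin{rem}
For the same departures, the Cram\'er--von Mises statistic $\int(Z+AD_t)^2$ needs $A^2\ge c(3/2)^{k/2}$. To see this, let $s$ be the Hilbert--Schmidt norm of the covariance operator of $Z$. Without estimation, the squared norm is $6^{-k}/90$ and the largest eigenvalue is $\pi^{-2}(4/\pi^2)^k$. Estimation subtracts a nonnegative operator of rank at most $k+2$. Since $16/\pi^4<1/6$, interlacing gives $s\ge c\,6^{-k/2}$. The drift changes the statistic by at most $2A\sqrt s\,\|D_t\|+A^2\|D_t\|^2$ in mean absolute value, and $\|D_t\|^2\le3^{d-k}$. By \citet{CW}, the null statistic falls in any interval of length $\epsilon s$ with probability at most $C\sqrt\epsilon$. Power $\rho$ thus requires $A^23^{-k}\ge cs$. The two omnibus tests depend on the dimension in very different ways.
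\end{rem}

\section{The Best Partition}\label{sec:best}

Let $g(s)=2\log s+5-6s$, which is the normalized residual of $\log s$ after projection on the affine functions. Consider the departures in Table~\ref{tab}. The first two are the Gram--Charlier directions of skewness and kurtosis. DV's other simulated alternatives add $a\sum_m\log x_m$ to the mean, or make the standard deviation proportional to $\exp(-b\sum_mx_m)$. Up to sign, $t_4$ and $t_5$ are their projected and normalized scores at $a=0$ and $b=0$.

Let $N_P^*(t)$ be the infimum of $N_P(t)$ over admissible tables whose covariate cells are axis-parallel rectangles. Define $N_W^*(t)$ in the same way, without the admissibility requirement. The infima allow any $L$ and $J$, and the table may be chosen with knowledge of $t$. Both algorithms considered by DV produce rectangles. The population version of their binary random tree partition repeatedly bisects a largest cell, using each coordinate $r$ times, so that $J=1+kr$.

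\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Departure & & $N_K$ & $N_P^*$ & $N_W^*$\\
\midrule
Skewness & $t_1=h_3$ & $1$ & $k^{1/2}$ & $1$\\
Kurtosis & $t_2=h_4$ & $k^{1/2}$ & $k^{1/2}$ & $1$\\
Heteroskedasticity in $x_1$ & $t_3=h_2e_1$ & $k$ & $k^{1/2}$ & $1$\\
Additive nonlinearity & $t_4=k^{-1/2}h_1\sum_mg(x_m)$ & $k$ & $k^{3/2}/\log^2k$ & $k$\\
Additive heteroskedasticity & $t_5=k^{-1/2}h_2\sum_me_m$ & $k^{3/2}$ & $k^{3/2}/\log k$ & $k$\\
\bottomrule
\end{tabular}
\caption{Exact orders of the required sample size under B0.}\label{tab}
\end{table}

\begin{thm}\label{thm:best}
Suppose that B0 holds.
\begin{enumerate}
\item[(i)] Let $t\in\cH_d$ be a fixed departure. There is a constant $C_t$ such that, for covariate cells of any number and shape,
\[
N_K(t)/N_P(t)\le C_t\sqrt k,\qquad N_K(t)/N_W(t)\le C_t\,k,
\]
where the Pearson table is admissible. Both orders are attained at $t=t_3$.
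\item[(ii)] $N_K$, $N_P^*$ and $N_W^*$ have the exact orders given in Table~\ref{tab}.
\item[(iii)] Fix $r\ge1$ and a sufficiently large $L$, and use equal intervals for $U$. For every order of the splits, the population random tree partition is admissible and satisfies $N_P\asymp N_P^*$ at $t_1$, $t_2$ and $t_5$.
\end{enumerate}
\end{thm}

There are two obstructions. First, estimating $k$ slopes from the table requires more than $k$ covariate cells, which leaves the Pearson statistic with at least $k$ degrees of freedom. Second, $J$ rectangles retain a fraction $O(k^{-1}\log J)$ of $t_5$ and $O\{k^{-1}\log^2(eJ)\}$ of $t_4$. The Wald test escapes the first obstruction but not the second.

\section{The Untransformed Response}\label{sec:and}

The statistic of \citet{And} uses $1\{Y_i\le y\}-F_{\widehat\theta}(y\mid X_i)$ in place of $1\{\widehat U_i\le u\}-u$. When $\beta=0$, its limit is that of Section~\ref{sec:ks}. DV instead simulate $\beta=(1,\dots,1)^{\textsc t}$ and $\sigma_\varepsilon=1$. Let $S=\sum_mX_m$, the sum of the coordinates of $X$, and absorb the intercept in $y$. The limit of the statistic is then $\|\widetilde Z+A\widetilde D_t\|_\infty$, where
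\[
\widetilde f_{y,x}=\big(1\{\varepsilon\le y-S\}-\Phi(y-S)\big)1\{X\le x\},\qquad
\widetilde Z=\G(Q\widetilde f_{y,x}),\qquad \widetilde D_t=\ip t{\widetilde f_{y,x}}.
\]
Let $N_A(t)$ denote the corresponding value of $N(t)$.

\begin{thm}\label{thm:and}
Suppose that B0 holds with $\beta=(1,\dots,1)^{\textsc t}$ and $\sigma_\varepsilon=1$. Then
\[
N_A(t_1)\ge c\,k^{5/2}/\log^9k,\qquad N_A(t_2)\ge c\,k^{7/2}/\log^9k.
\]
\end{thm}

The source of this loss is that $S$ has variance of order $k$. Within an orthant, the distribution of $Y$ is a heavily smoothed version of that of $\varepsilon$. The Rosenblatt transform removes $S$ before any averaging takes place. We do not claim that these two exponents are sharp.

\section{Concluding Remarks}\label{sec:conc}

In the design studied here, transforming and grouping contribute differently. Against skewness and kurtosis, the transform accounts for the whole order of the Pearson test's advantage over Andrews's test. For the four types of departure simulated by DV, grouping into rectangles gives a further polynomial gain only with the Wald statistic. Larger gains against $t_5$ require other cells. For example, splitting at $\sum_mx_m=k/2$ gives $N_W(t_5)\asymp1$ for a fixed large $L$, by \eqref{eq:lambda} and the central limit theorem.

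The order of limits is a real restriction, particularly for a KS statistic maximized only over the observed covariates. The probability that some observation defines an orthant of volume at least $v_0$ is at most $n\log^k(1/v_0)/k!$. Such a statistic needs very large samples before it examines the orthants that matter in Theorem~\ref{thm:ks}. Our results thus bound the asymptotic advantage of a partition; they do not predict rejection frequencies at a given $n$. Dependent covariates and joint limits in $(n,k)$ are not covered.

\section*{Appendix}

Call $\xi$ $s$-sub-Gaussian if $\E e^{\lambda\xi}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We use three standard facts; see \citet{BLM} for the first two.
\begin{enumerate}
\item[(F1)] If $M$ is the supremum of a bounded centered Gaussian process with variances at most $s^2$, then $M-\E M$ is $s$-sub-Gaussian. Hence the mean of the maximum of $p$ such suprema exceeds their largest mean by at most $s\sqrt{2\log p}$.
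\item[(F2)] If a separable process has increments that are sub-Gaussian with respect to a metric, its expected oscillation is at most $C\int_0^{\mathrm{diam}}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number.
\item[(F3)] Lower orthants in $\mathbb R^p$ have VC dimension $p$. By \citet{Hau}, their indicators satisfy $\log\mathcal N(\epsilon)\le Cp\log(e/\epsilon)$ for $\epsilon\le1$, in $L^2$ of any probability measure. By (F2), white noise then has expected oscillation at most $Cs\sqrt{p\log(e/s)}$ over any subfamily of radius $s\le1$. The same holds for the images of the indicators under an orthogonal projection.
\end{enumerate}

\noindent\textbf{Proof of Theorem~\ref{thm:ks}.}

Let $k'=k-d$. Write $f_{u,x}=a_\tau\otimes b_w$, where $a_\tau\in\cH_d$ and $b_w$ is the indicator of $[0,w]\subset[0,1]^{k'}$. Then $a_{\tau_0}=a_0$, $\|a_\tau\|=\sigma(\tau)$ and $\|a_\tau-a_{\tau'}\|^2\le C|\tau-\tau'|$. Thus $\{a_\tau\}$ has polynomial covering numbers that do not depend on $k$.

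Let $\Pi$ be the projection of $L^2([0,1]^{k'})$ onto the affine functions. Index the coordinates of $w$ by $m>d$. Then
\begin{equation}\label{eq:Pi}
\Pi b_w=v(w)-\sqrt3\sum_mv(w)(1-w_m)e_m.
\end{equation}
Since $\sum_m(1-w_m)\le\log\{1/v(w)\}$, the absolute values of the coefficients in \eqref{eq:Pi} sum to at most $2$. For $a\in\cH_d$, define $W_a(w)=\G\{a\otimes(I-\Pi)b_w\}$. For unit $a$, its law does not depend on $a$. Let $W$ have this law, and put $\mu_k=\E\|W\|_\infty$. We need three lemmas.

\begin{lemma}\label{lem:sheet}
We have $\mu_k\asymp\sqrt k$. For a sufficiently small absolute constant $v_0$,
\[
\E\sup_{w\notin\cW_k}|W(w)|\le\mu_k-ck^{1/4}.
\]
\end{lemma}
\begin{proof}
For unit $a$, the process $B(w)=\G(a\otimes b_w)$ is a Brownian sheet. By \eqref{eq:Pi}, $\E\|B-W_a\|_\infty\le C\sqrt{\log k}$. It therefore suffices to prove both claims for $B$.

By (F3), $\E\|B\|_\infty\le C\sqrt k$. For the lower bound, consider the disjoint sets
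\begin{equation}\label{eq:E}
E_m=\{x:x_m>1-1/k',\ x_j\le1-1/k'\text{ for }j\ne m\},
\end{equation}
each of volume at least $1/(ek')$. Choose $w_m=1$ if the noise on $E_m$ is positive, and $w_m=1-1/k'$ otherwise. The orthant $[0,w]$ contains $E_m$ in the first case and is disjoint from it in the second. The noise outside $\bigcup_mE_m$ is centered and independent of $w$. Hence $\E B(w)\ge k'(2\pi ek')^{-1/2}$.

By (F3), the expected supremum of $|B|$ over $\{v\le v_0\}$, or over $\{v\ge1-v_0\}$, is at most $1+C\sqrt{kv_0\log(e/v_0)}$. Choose $v_0$ so that this is at most $\E\|B\|_\infty/2$. By scaling, the supremum over $\{w_m\le1-k^{-1/4}\}$ has mean $(1-k^{-1/4})^{1/2}\E\|B\|_\infty$. These $k'+2$ sets cover the complement of $\cW_k$. By (F1), taking their union adds only $O(\sqrt{\log k})$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $F(\cdot)=\|b\,(\cdot)+H\|_\infty$, where $0<b\le1$ and $H$ is a continuous function of $w$. For unit $a,a'\in\cH_d$, the difference $F(W_a)-F(W_{a'})$ is $(\pi/2)\|a-a'\|$-sub-Gaussian.
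\end{lemma}
\begin{proof}
By approximation and Fatou's lemma, we may restrict $w$ to a finite set and replace $F$ by a smooth function with $\|\nabla F\|_1\le1$. Join $a$ to $a'$ by a unit-speed great-circle arc $a(s)$, $0\le s\le\vartheta$, where $\vartheta\le(\pi/2)\|a-a'\|$. Then
\[
F(W_{a'})-F(W_a)=\int_0^\vartheta\nabla F(W_{a(s)})\cdot W_{\dot a(s)}\,ds.
\]
As $a(s)$ and $\dot a(s)$ are orthonormal, $W_{a(s)}$ and $W_{\dot a(s)}$ are independent. Given the first, the integrand is centered normal with variance at most one. Jensen's inequality in $s$ gives the claim.
\end{proof}

By B1(i), $Q$ fixes $\cH_d\otimes\ker\Pi$ and maps $\cH_d\otimes\operatorname{ran}\Pi$ into itself. Consequently,
\[
Z(\tau,w)=W_{a_\tau}(w)+V(\tau,w),\qquad V(\tau,w)=\G\{Q(a_\tau\otimes\Pi b_w)\},
\]
and $V$ is independent of all the processes $W_a$. By \eqref{eq:Pi}, $V$ is a combination, with absolute coefficients summing to at most $2$, of $k'+1$ Gaussian processes in $\tau$. The increments of each have standard deviation at most $\|a_\tau-a_{\tau'}\|$. Let $T_k=\{\tau:1/2-\sigma(\tau)\le k^{-1/4}\}$. By \eqref{eq:sigma}, $\{a_\tau:\tau\in T_k\}$ has diameter $O(k^{-1/16})$. Therefore (F1) and (F2) give
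\begin{equation}\label{eq:V}
\|V\|_\infty=O_P(\sqrt{\log k}),\qquad
\sup_{\tau\in T_k}\|V(\tau,\cdot)-V(\tau_0,\cdot)\|_\infty=O_P(k^{-1/16}\sqrt{\log k}).
\end{equation}

\begin{lemma}\label{lem:slice}
Let $M_k(\tau)=\|Z(\tau,\cdot)+G_k\|_\infty$ and $M_k=M_k(\tau_0)$. Then
\[
M_k=\mu_k/2+O_P(\sqrt{\log k}),\qquad
\sup_\tau\frac{|M_k(\tau)-2\sigma(\tau)M_k|}{\omega_k(\tau)}=o_P(1).
\]
\end{lemma}
\begin{proof}
Put $R(a)=\|W_a\|_\infty-\|a\|\mu_k$ and $\hat a=a/\|a\|$. By homogeneity,
\[
R(a)-R(a')=(\|a\|-\|a'\|)R(\hat a)+\|a'\|\{R(\hat a)-R(\hat a')\}.
\]
Also, $\|a'\|\,\|\hat a-\hat a'\|\le2\|a-a'\|$. By (F1) and Lemma~\ref{lem:rot}, $R(a)-R(a')$ is $C\|a-a'\|$-sub-Gaussian; for $a'=0$ this follows from (F1) alone. Since $R(0)=0$, (F2) gives $\sup_\tau|R(a_\tau)|=O_P(1)$. With \eqref{eq:V}, this yields
\[
\sup_\tau|M_k(\tau)-\sigma(\tau)\mu_k|=O_P(\sqrt{\log k}).
\]
The first claim follows. So does the second outside $T_k$, where $\omega_k\ge k^{1/4}$.

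On $T_k$, let $H=V(\tau_0,\cdot)+G_k$ and $F(\cdot)=\|(\cdot)/2+H\|_\infty$. Then $F(W_{\hat a_{\tau_0}})=M_k$. Applying Lemma~\ref{lem:rot} and (F2) conditionally on $V$ gives
\[
\sup_{\tau\in T_k}|F(W_{\hat a_\tau})-M_k|=O_P(k^{-1/16}\sqrt{\log k}).
\]
Finally,
\[
Z(\tau,\cdot)+G_k=2\sigma(\tau)\{W_{\hat a_\tau}/2+H\}+\{1-2\sigma(\tau)\}H+\{V(\tau,\cdot)-V(\tau_0,\cdot)\}.
\]
By \eqref{eq:V}, the last two terms are $o_P(1)$ uniformly on $T_k$.
\end{proof}

\step{Step 1: Localization in $w$.}
Let $\tau_k$ be deterministic, with $\sigma(\tau_k)\ge1/4$. By Lemma~\ref{lem:sheet}, (F1) and \eqref{eq:V}, the supremum of $|Z(\tau_k,\cdot)+G_k|$ outside $\cW_k$ is at most $\sigma(\tau_k)\mu_k-ck^{1/4}+O_P(\sqrt{\log k})$. Hence, with probability tending to one,
\begin{equation}\label{eq:loc}
M_k(\tau_k)=\max\{M_k^+(\tau_k),M_k^-(\tau_k)\},\qquad
M_k^\pm(\tau)=\sup_{w\in\cW_k}\pm\{Z(\tau,w)+G_k(w)\}.
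\end{equation}

\step{Step 2: Anti-concentration.}
Let $q=Qa_0/\|Qa_0\|$ and $\xi=\G(q)$. Since $q\in\cH_d\otimes\operatorname{ran}\Pi$ and $Qq=q$, \eqref{eq:Pi} gives
\[
\operatorname{Cov}\{Z(\tau_0,w),\xi\}=v(w)\Big\{\|Qa_0\|-\sqrt3\sum_m(1-w_m)\ip{a_0e_m}q\Big\}.
\]
By Bessel's inequality, $\sum_m\ip{a_0e_m}q^2\le1/4$. On $\cW_k$ we have $\sum_m(1-w_m)^2\le k^{-1/4}\log(1/v_0)$. The covariance is therefore at least $v_0\kappa/2$ on $\cW_k$. Given the noise orthogonal to $q$, it follows that $M_k^+(\tau_0)$ increases and $M_k^-(\tau_0)$ decreases in $\xi$, each at a rate of at least $v_0\kappa/2$. The density of $\xi$ is bounded, so \eqref{eq:loc} yields, uniformly in $\epsilon>0$,
\begin{equation}\label{eq:anti}
\sup_yP(|M_k-y|\le\epsilon)\le C\epsilon+o(1).
\end{equation}

\step{Step 3: Part (i).}
By Lemma~\ref{lem:slice} and the hypothesis, there is $\epsilon_k=o_P(1)$ such that, for all $\tau$,
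\[
\big|\|Z(\tau,\cdot)+D_k(\tau,\cdot)\|_\infty-2\sigma(\tau)M_k\big|\le\epsilon_k\omega_k(\tau).
\]
Moreover,
\[
2\sigma(\tau)M_k+\epsilon_k\omega_k(\tau)=M_k+\epsilon_k-\{1/2-\sigma(\tau)\}(2M_k-\epsilon_k\sqrt k).
\]
The last factor is positive with probability tending to one, since $\mu_k\asymp\sqrt k$. On this event $\|Z+D_k\|_\infty\le M_k+\epsilon_k$, and taking $\tau=\tau_0$ gives the lower bound $M_k-\epsilon_k$. This proves the expansion. By \eqref{eq:anti}, both $\cP(D_k)$ and $\cP(G_k)$ equal $P(M_k>c_k^*)+o(1)$. The case $D_k=G_k=0$ and \eqref{eq:anti} also show that $\cP(0)\to\alpha$.

\step{Step 4: Part (ii).}
Take $G_k=0$. Since $Z$ is symmetric, it suffices to prove that
\begin{equation}\label{eq:need}
M_k^+(\tau_k)\ge c_k^*-O_P\{\omega_k(\tau_k)\}.
\end{equation}
By part (i) and (F1), $c_k^*=M_k+O_P(1)$, and $c_k^*=O(\sqrt k)$. If $\sigma(\tau_k)<1/4$, then $\omega_k(\tau_k)\ge\sqrt k/4$, and \eqref{eq:need} follows by evaluating $Z$ at one point of $\cW_k$. Otherwise \eqref{eq:loc} applies. The variables $M_k^\pm(\tau_k)$ have the same mean, so they differ by $O_P(1)$, by (F1). Lemma~\ref{lem:slice} now gives
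\[
M_k^+(\tau_k)=2\sigma(\tau_k)M_k+O_P\{\omega_k(\tau_k)\}=M_k+O_P\{\omega_k(\tau_k)\}.
\]

\step{Step 5: Part (iii).}
Put $\delta_k=\sup_\tau|\Delta_k(\tau)|/\omega_k(\tau)$. It is positive because the $f_{u,x}$ span a dense subspace of $\cH_k$. Along any subsequence, the power at amplitude $A_k$ tends to $\alpha$ if $A_k\delta_k\to0$, by (i). It tends to one if $A_k\delta_k\to\infty$, by (ii). Hence no subsequence of $N_K(t)\delta_k^2$ tends to zero or infinity.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:collapse}.}

Here $D_t=\Delta(\tau)v(w)$, where $\Delta(\tau)=\ip t{a_\tau}$ is continuous, nonzero and independent of $k$. Since $1\le\omega_k\le1+\sqrt k/2$ and $\omega_k(\tau_0)=1$, the claims about $N_K$ follow from \eqref{eq:formula}. Continuity at $\tau_0$ and \eqref{eq:sigma} give $\|D_t-\ip t{a_0}v\|_k\to0$. By Theorem~\ref{thm:ks}(i),
\begin{equation}\label{eq:one}
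\cP(AD_t)=\cP(A\ip t{a_0}v)+o(1),
\end{equation}
which completes part (i).

Under B0, the vector $q=Qa_0/\|Qa_0\|$ lies in $\cH_0$ and does not depend on $k$. Let $t^\circ=\ip tq q$. Then $\ip{t^\circ}{a_0}=\ip t{a_0}$, so \eqref{eq:one} gives $\cP(AD_t)=\cP(AD_{t^\circ})+o(1)$. In the Gaussian shift experiment, the KS test has the same power at $At^\circ$ and $-At^\circ$. The likelihood ratio of their equal mixture is proportional to $\cosh\{A\ip tq\G(q)\}$. By the Neyman--Pearson lemma, $\cP(AD_{t^\circ})$ is at most the power of the test that rejects for large $|\G(q)|$. This is a $\chi^2_1$ test with noncentrality $A^2\ip tq^2$. By \eqref{eq:lambda}, it has the power of the Wald test with $\cV=\operatorname{span}\{a_0\}$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:best}.}

\step{Step 1: The KS column.}
We have $\int_0^uh_j=-\mathit{He}_{j-1}(z)\phi(z)/\sqrt{j!}$. For $j=1,3$, this is nonzero at $u=1/2$. For $j=2,4$, it is bounded and has a simple zero there. By \eqref{eq:sigma} with $d=0$,
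\[
\sup_u\frac{|\int_0^uh_j|}{\omega_k(u)}\asymp1\quad(j=1,3),\qquad
\sup_u\frac{|\int_0^uh_j|}{\omega_k(u)}\asymp\sup_{0\le s\le1/2}\frac s{1+\sqrt k\,s^2}\asymp k^{-1/4}\quad(j=2,4).
\]
Formula \eqref{eq:formula} gives the entries for $t_1$ and $t_2$.

For $t_3$, take $d=1$. Then $\Delta(\tau)=\sqrt{3/2}\,z\phi(z)x_1(1-x_1)$. By \eqref{eq:sigma}, $|\Delta|/\omega_k\le Ck^{-1/2}$, and this order is attained at any fixed $\tau$ with $\Delta(\tau)\ne0$. Hence $N_K(t_3)\asymp k$.

For $t_4$ and $t_5$, take $d=0$. The averages of $g$ and $-e$ over $[0,s]$ are $2\log s+3(1-s)$ and $\sqrt3(1-s)$. Let $\bar g(s)$ denote either one. Then $|\bar g(s)|\le2\log(1/s)$, and $\bar g(s)/\log(1/s)$ has a positive limit as $s\to1$. Thus $G_k(x)=v(x)\sum_m\bar g(x_m)$ satisfies $|G_k|\le1$ and $\inf_{\cW_k}G_k\ge c$. The two drifts are $k^{-1/2}G_k\int_0^uh_1$ and $-k^{-1/2}G_k\int_0^uh_2$. Formula \eqref{eq:formula} gives the orders $k$ and $k^{3/2}$.

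\step{Step 2: Degrees of freedom.}
Let $\bar h_j$ be the step function obtained by averaging $h_j$ over the $L$ intervals. Let $\mathsf E$ denote conditional expectation given $u$ and the covariate cell. A score has the form $h_1\ell+bh_2$, with $\ell$ affine in $x$, and its projection onto $\cV$ is $\bar h_1\mathsf E\ell+b\bar h_2$. The projection is injective on $\cS_k$ exactly when $\bar h_1,\bar h_2$ are linearly independent and $\mathsf E$ is injective on affine functions. An admissible table therefore has $L\ge3$ and $J\ge k+1$, so that
\begin{equation}\label{eq:df}
J(L-1)-k-2\ge J-1\ge k.
\end{equation}
By \eqref{eq:lambda} and \eqref{eq:N}, $N_P\ge c\sqrt k$ and $N_W\ge c$, for all departures and cells of any shape. With Theorem~\ref{thm:collapse}(i), this proves the inequalities in part (i). It also gives the lower bounds in the first three rows of Table~\ref{tab}.

\step{Step 3: Additive departures and rectangular cells.}
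Write $t_4$ or $t_5$ as $t=k^{-1/2}\sum_mh(u)g_0(x_m)$, with $(h,g_0)=(h_1,g)$ or $(h_2,e)$. Each summand $hg_0(x_m)$ has norm one and is orthogonal to $h_1e_m$. Since $\mathsf Ef=f$ on $\cV$,
\[
1-\lambda_W=\min_{f\in\cV,\,s\in\cS_k}\|t-s-f\|^2\ge\inf_{s\in\cS_k}\|(I-\mathsf E)(t-s)\|^2.
\]
Write $s=s_0(u)+k^{-1/2}\sum_mb_mh_1e_m$. The coordinates of $X$ are independent within a rectangle, so the last squared norm equals
\[
\frac1k\sum_m\|(I-\mathsf E)\{hg_0(x_m)-b_mh_1e_m\}\|^2
=\frac1k\sum_m\Big[1+b_m^2-\|\mathsf E\{hg_0(x_m)-b_mh_1e_m\}\|^2\Big].
\]
Put $\gamma_m=\|\mathsf Eg_0(x_m)\|^2$ and $\eta_m=\|\mathsf Ee_m\|^2$. The $m$th bracket is nonnegative and is at least $1-2\gamma_m+b_m^2(1-2\eta_m)$. Treating $\eta_m\le1/2$ and $\eta_m>1/2$ separately shows that it is at least $1-2\gamma_m-2\eta_m$. Hence
\begin{equation}\label{eq:add}
\lambda_P\le\lambda_W\le\frac2k\sum_m(\gamma_m+\eta_m).
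\end{equation}

On an interval of length $l$, the squared average of $e$ is at most $3(1-l)^2\le3\log(1/l)$. Let $p_1,\dots,p_J$ be the cell volumes. Summing over the sides of each rectangle gives
\[
\sum_m\eta_m\le3\sum_jp_j\log(1/p_j)\le3\log J.
\]
The average of $1+\log s$ on an interval of length $l=1-\delta$ lies between $\log l$ and $\delta\log(1/\delta)/(1-\delta)$, and the latter is at most $\sqrt\delta$. Its square is thus at most $\log^2(1/l)+\log(1/l)$. Since $g=2(1+\log s)-\sqrt3\,e(s)$, for $g_0=g$ we obtain
\[
\sum_m\gamma_m\le C\sum_jp_j\{1+\log(1/p_j)\}^2\le C(1+\log J)^2,
\]
by concavity of $(1+\log s)^2$ on $[1,\infty)$.

Thus $\lambda_W\le C(1+\log J)^a/k$, with $a=2$ for $t_4$ and $a=1$ for $t_5$. By \eqref{eq:N} and \eqref{eq:df}, both tests have $N\ge ck\sqrt J/(1+\log J)^a$. Minimizing over $J\ge1$ for the Wald test, and over $J\ge k+1$ for the Pearson test, gives the remaining lower bounds.

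\step{Step 4: Tables that attain the bounds.}
As $L\to\infty$ with equal intervals, $\bar h_j\to h_j$ in $L^2$. Fix $L$ so large that $\bar h_1,\dots,\bar h_4$ are linearly independent. Choose centered step functions $\psi_1,\dots,\psi_4$ on these intervals with $\ip{\psi_i}{h_j}=1\{i=j\}$ for $i,j\le4$.

For the Wald test, use two cells split at $x_1=1/2$, and let $\varsigma=\operatorname{sign}(x_1-1/2)$. For $t_1,\dots,t_5$, insert in \eqref{eq:lambda} the functions $\psi_3$, $\psi_4$, $\psi_2\varsigma$, $\psi_1\varsigma$ and $\psi_2\varsigma$. This gives $\lambda_W\ge c$ in the first three cases and $\lambda_W\ge c/k$ in the last two. For $t_4$ we use $\int_0^{1/2}g=3/4-\log2\ne0$. The degrees of freedom are bounded, so the Wald column follows.

For the Pearson test, consider the population tree. The two children of a split on $x_m$ have centers that differ only in coordinate $m$. An affine function with zero average on all leaves therefore vanishes. The table is thus admissible, with $\nu\asymp k$. The functions
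\[
\psi_3,\qquad\psi_4,\qquad\psi_2\mathsf Ee_1,\qquad\psi_2\mathsf E\textstyle\sum_me_m
\]
belong to $\cV\cap\cS_k^\perp$. The first two give $\lambda_P\ge c$ for $t_1$ and $t_2$. The third does so for $t_3$ if the first split is on $x_1$.

Because a largest cell is always split, every leaf has depth at least $\lfloor\log_2J\rfloor$. Along the tree, the conditional mean of $\sum_me_m$ is a martingale. A side that is bisected has length at least $2^{1-r}$, so each split contributes a squared increment of at least $3\cdot4^{-r}$. Hence $\|\mathsf E\sum_me_m\|^2\ge c\log k$, and the fourth function gives $\lambda_P\ge c(\log k)/k$ for $t_5$. This proves part (iii) and the Pearson entries other than $t_4$.

For $t_4$, let $I=[1/k,1-1/k]$. Use the cube $I^k$ and, for each $m$, the two rectangles on which $x_1,\dots,x_{m-1}\in I$ and $x_m$ lies to the left or right of $I$. There are $2k+1$ cells. The centers of the $m$th pair differ only in coordinate $m$, so the table is admissible. The volume $p$ of $I^k$ tends to $e^{-2}$. By symmetry, $f=\psi_1(1_{I^k}-p)$ belongs to $\cV\cap\cS_k^\perp$. The average of $g$ on $I$ is $\{2\log k+O(1)\}/k$, so $\ip{t_4}f\asymp k^{-1/2}\log k$. Therefore $\lambda_P\ge c(\log^2k)/k$. This completes part (ii), and the row for $t_3$ shows that the orders in part (i) are attained.\hfill$\square$

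\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:and}.}

Let $t=h_j$, with $j\in\{3,4\}$, and put $K_j(y)=-\mathit{He}_{j-1}(y)\phi(y)/\sqrt{j!}$. This is a constant multiple of $\phi^{(j-1)}(y)$. For every event $E$ determined by $X$,
\begin{equation}\label{eq:K}
\ip{\widetilde f_{y,x}}{h_j1_E}=\E\big[K_j(y-S)1_E1\{X\le x\}\big],\qquad h_j1_E\perp\cS_k.
\end{equation}
Note that $K_3\le-c$ on $[-4,-2]$.

\step{Step 1: The drift.}
Consider a sum of independent uniform variables, at least $k/2$ of which have range of length between $1/2$ and $1$. The modulus of its characteristic function at $s$ is at most $e^{-cks^2}$ for $|s|\le8$, and at most $(4/|s|)^{k/2}$ otherwise. By Fourier inversion, its density $p$ satisfies
\begin{equation}\label{eq:dens}
\|p^{(i)}\|_\infty\le Ck^{-(i+1)/2},\qquad0\le i\le3.
\end{equation}
If $v(x)=\prod_mx_m\ge2^{-k/2}$, this applies to $S$ given $X\le x$. It then also applies to the subprobability density $p_x$ of $S$ on $\{X\le x\}$. By \eqref{eq:K}, $\widetilde D_t(\cdot,x)$ is a constant multiple of $\phi*p_x^{(j-1)}$. If $v(x)<2^{-k/2}$, then $\|\widetilde f_{y,x}\|\le2^{-k/4}$. In both cases,
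\begin{equation}\label{eq:drift}
|\widetilde D_t(y,x)|\le Ck^{-j/2}.
\end{equation}

\step{Step 2: Localization.}
Let
\[
I_k=\{(y,x):v(x)\ge2^{-k/2},\ p_x(y)\ge k^{-1/2}/\log^2k\}.
\]
When $v(x)\ge2^{-k/2}$, \eqref{eq:dens} gives
\[
\|\widetilde f_{y,x}\|^2=\int\Phi(s)\{1-\Phi(s)\}p_x(y-s)\,ds\le C\{p_x(y)+1/k\}.
\]
Thus $\|\widetilde f_{y,x}\|\le Ck^{-1/4}/\log k$ outside $I_k$. The functions $Q\widetilde f_{y,x}$ are images, under one orthogonal projection, of indicators of orthants in $(S+\varepsilon,X)$. By (F3), the expected supremum of $|\widetilde Z|$ outside $I_k$ is $o(k^{1/4})$.

We next show that $\E\|\widetilde Z\|_\infty\ge ck^{1/4}$. Take $y=k/2$, and take $E_m$ from \eqref{eq:E} with $k'=k$. Let $F_m=\{X\in E_m,\ y+2\le S\le y+3\}$. Given $X\in E_m$, the density of $S$ is symmetric and unimodal about $k/2$, with variance at most $k/12$. Its value at $k/2$ is therefore at least $c/\sqrt k$, and \eqref{eq:dens} gives $P(F_m)\ge ck^{-3/2}$.

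The variables $\zeta_m=-\G(h_31_{F_m})/\sqrt{P(F_m)}$ are independent standard normal. By \eqref{eq:K}, for $x\in\{1-1/k,1\}^k$, the process $\widetilde Z(y,x)$ is the sum of $\sum_m1\{x_m=1\}r_m\zeta_m$ and a centered process independent of the $\zeta_m$. Here $r_m\ge c\sqrt{P(F_m)}\ge ck^{-3/4}$. Choosing $x_m=1$ exactly when $\zeta_m>0$ proves the bound. By (F1), $\|\widetilde Z\|_\infty=\sup_{I_k}|\widetilde Z|$ with probability tending to one.

\step{Step 3: Anti-concentration.}
For $i=1,\dots,k$, let $B_i=\{i-1\le S<i\}$ and $\xi_i=-\G(h_31_{B_i})/\sqrt{P(B_i)}$. Write
\[
\widetilde Z(y,x)=\sum_i\ell_i(y,x)\xi_i+Z'(y,x),
\]
where $Z'$ is independent of the standard normal vector $\xi$. By \eqref{eq:dens}, $P(B_i)\le Ck^{-1/2}$. By \eqref{eq:K},
\[
\sum_i|\ell_i(y,x)|\le\sum_i\sqrt{P(B_i)}\sup_{i-1\le s\le i}|K_3(y-s)|\le b:=Ck^{-1/4}.
\]
For $(y,x)\in I_k$, choose an integer $i$ with $[i-1,i]\subset[y+2,y+4]$. By \eqref{eq:dens}, $p_x\ge k^{-1/2}/(2\log^2k)$ on this interval. In particular $1\le i\le k$, and
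\[
\ell_i(y,x)\ge a:=ck^{-1/4}/\log^2k.
\]

Condition on $Z'$, and let $F(\xi)=\sup_{I_k}\widetilde Z$. This function is finite and convex. Where it is differentiable, its gradient is a limit of vectors $\ell(y,x)$ with $(y,x)\in I_k$. Hence $\|\nabla F\|_1\le b$ and $\max_i\partial_iF\ge a$ almost everywhere.

Fix $i$ and the other coordinates of $\xi$. By convexity, $\{\partial_iF\ge a\}$ is an upper half-line in $\xi_i$, up to a null set. Its intersection with $\{|F-s|\le\epsilon\}$ has length at most $2\epsilon/a$. Let $R=2\sqrt{\log k}$. For $z\le R$ we have $\phi(z)\le(1+R)\{1-\Phi(z)\}$. Therefore,
\[
P(|F-s|\le\epsilon,\ \partial_iF\ge a,\ \xi_i\le R)\le\frac{2\epsilon(1+R)}a\,P(\partial_iF\ge a).
\]
Now $\sum_iP(\partial_iF\ge a)\le b/a$ and $P(\max_i\xi_i>R)\le1/k$. Summing over $i$ gives
\[
P(|F-s|\le\epsilon)\le2\epsilon(1+R)b/a^2+1/k.
\]
The same bound holds for $\sup_{I_k}(-\widetilde Z)$, by symmetry. With Step 2, uniformly in $s$ and $\epsilon$,
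\[
P\big(\big|\|\widetilde Z\|_\infty-s\big|\le\epsilon\big)\le C\epsilon k^{1/4}\log^{9/2}k+o(1).
\]
By \eqref{eq:drift}, the power at amplitude $A$ is at most $\alpha+CAk^{1/4-j/2}\log^{9/2}k+o(1)$. Power $\rho$ thus requires $A^2\ge ck^{j-1/2}/\log^9k$.\hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem[Andrews(1997)]{And} Andrews, D.~W.~K. (1997). A conditional Kolmogorov test. \emph{Econometrica} 65, 1097--1128.
\bibitem[Arias-Castro et~al.(2018)]{APS} Arias-Castro, E., B.~Pelletier and V.~Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30, 448--471.
\bibitem[Barnes et~al.(2020)]{BHO} Barnes, L.~P., Y.~Han and A.~\"Ozg\"ur (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., G.~Lugosi and P.~Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
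\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and J.~Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem[Chernozhukov et~al.(2015)]{CCK} Chernozhukov, V., D.~Chetverikov and K.~Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
\bibitem[Delgado and Raiola(2026)]{DR} Delgado, M.~A. and A.~Raiola (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.
\bibitem[Delgado and Stute(2008)]{DS} Delgado, M.~A. and W.~Stute (2008). Distribution-free specification tests of conditional models. \emph{J. Econometrics} 143, 37--55.
\bibitem[Delgado and Vainora(2022)]{DV} Delgado, M.~A. and J.~Vainora (2022). Conditional distribution specification testing based on data-dependent partitions. arXiv:2210.00624, revised 2026.
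\bibitem[Doerr(2014)]{Doerr} Doerr, B. (2014). A lower bound for the discrepancy of a random point set. \emph{J. Complexity} 30, 16--20.
\bibitem[Durbin(1973)]{Dur} Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.
\bibitem[Haussler(1995)]{Hau} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 217--232.
\bibitem[Heinrich et~al.(2001)]{HNWW} Heinrich, S., E.~Novak, G.~W. Wasilkowski and H.~Wo\'zniakowski (2001). The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96, 279--302.
\bibitem[Hu et~al.(2026)]{HLX} Hu, Y., H.~Li and X.~Xia (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.
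\bibitem[Janssen(1995)]{J95} Janssen, A. (1995). Principal component decomposition of non-parametric tests. \emph{Probab. Theory Related Fields} 101, 193--209.
\bibitem[Janssen(2000)]{J00} Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.} 28, 239--253.
\bibitem[Milbrodt and Strasser(1990)]{MS} Milbrodt, H. and H.~Strasser (1990). On the asymptotic power of the two-sided Kolmogorov--Smirnov test. \emph{J. Statist. Plann. Inference} 26, 1--23.
\bibitem[Nazarov(2003)]{Naz} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.
\bibitem[O'Donnell and Servedio(2007)]{OS} O'Donnell, R. and R.~A. Servedio (2007). Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.} 37, 827--844.
\bibitem[Pisier(1986)]{Pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
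\bibitem[Schechtman(2006)]{Sch} Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.} 200, 125--135.
\end{thebibliography}

\end{document}
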